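# ON THE FINITENESS OF THE NUMBER OF SWITCHING CURVES IN A PLANAR PROBLEM WITH COST OF RAPID VARIATION OF CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Darboux–Goursat system with Lipschitz data is driven by a scalar control with values in a finite union of compact intervals. The control may be discontinuous on an arbitrary closed set, and the cost includes the length of this set and the largest slope of the control outside it. We prove that, up to a set of zero length, the switching set of every optimal control is a finite union of arcs of finite total curvature. This is the counterpart of the Mumford–Shah conjecture for the $L^\infty$ norm of the gradient. An example shows that the corners of an optimal arc can be dense in it.

## Introduction

A control which changes often or quickly is expensive to realize. For ordinary differential equations, Blatt [2] attached a cost to each switching, and Noussair [11] also charged for the largest slope between switchings. Idczak, Kibalczyc and Walczak [9] carried this model over to the system

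$$z_{xy}=f(x,y,z,z_x,z_y,u),\qquad z(x,0)=z(0,y)=0,\tag{0.1}$$

where $(x,y)\in P^2=[0,1]^2$ and $z\in R^m$. They found an optimal control, without convexity assumptions, among controls that are continuous on the cells of a rectangular grid. In that setting both the shape of the switching lines and the finiteness of their number are imposed in advance.

Here neither is imposed. Let $Q$ be the interior of $P^2$, and let $H$ denote length, that is, one-dimensional Hausdorff measure. A pair $(u,K)$ is *admissible* if $K\subset P^2$ is compact, $H(K)<\infty$, $u:Q\setminus K\to M$, and

$$S(u)=\sup\left\{\frac{|u(a)-u(b)|}{|a-b|}:\ a\ne b,\ [a,b]\subset Q\setminus K\right\}<\infty .$$

With $z_u$ the solution of (0.1), we minimize

$$I(u,K)=\int_{P^2}f^0(x,y,z_u,u)\,dx\,dy+\alpha H(K)+\beta S(u),\qquad \alpha,\beta>0.\tag{0.2}$$

The standing assumptions are:

- **(A)** $M\subset R$ is a nonempty finite union of compact intervals, some of which may be points.
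- **(B)** $f$ and $f^0$ are measurable in $(x,y)$ and integrable for one value of the remaining variables. Uniformly in $(x,y)$, $f$ is Lipschitz in those variables, and $f^0$ is Lipschitz in them on bounded sets.

The main result (Theorem 2, Section 4) is that every optimal switching set, after the removal of a set of zero length, consists of **finitely many arcs of finite total curvature**. This holds up to the boundary of the square, although the cost does not count the arcs. An arc has finite total curvature if its unit tangent has bounded variation. Theorem 3 (Section 5) shows that the arcs need not be piecewise $C^1$.

If $S(u)$ is replaced by $\int|\nabla u|^2$, then (0.2) becomes a functional of Mumford–Shah type [10]. For the classical functional, existence is due to De Giorgi, Carriero and Leaci [6] and to Dal Maso, Morel and Solimini [4]. The conjecture that its discontinuity set is a locally finite union of $C^1$ arcs is settled in the recent preprints [5, 12]. Those results concern the Dirichlet integral, and by Theorem 3 their conclusion is false for (0.2). The term $S(u)$ acts as a pointwise constraint, so that $K$ is a barrier which lengthens paths. In this respect the closest problem is the optimal blocking of a fire, for which Bressan and Chiri [3] proved that optimal barriers are nowhere dense.

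Section 1 is preparatory. It follows the scheme of [6], and uses the principle, also present in [3], that a sparse barrier causes only a small detour. In Section 2 a given optimal control is approximated by solutions of polygonal problems, by the usual device of penalizing the distance from it. In Section 3 the multipliers of these problems are represented by non-crossing paths, which are analogues of the transport rays of [7]. We then show that every small component of the switching set bends paths lying a definite amount deeper in this family. A finite induction on the depth completes the proof.

Below, $|E|$ is area and $B_r(x)$ is an open disc. Constants $C$ may depend on the data and on the optimal control considered.

## 1. On the existence of optimal controls with a free switching set

By [9, Theorem 1], system (0.1) has a unique absolutely continuous solution for each measurable control. The contraction estimate in the proof of [9, Theorem 2], together with (B), gives $\sup|z_u-z_v|\le C\|u-v\|_{L^1}$. Hence the integral $G(u)$ in (0.2) is Lipschitz in $L^1$. Nothing else about (0.1) will be used.

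Let $W$ be the set of bounded $v\in SBV(Q)$ whose gradient $\nabla v$ is bounded and whose jump set $J_v$ has finite length. We need two facts from [1, Proposition 4.4 and Theorems 4.7, 4.8].

- An admissible control belongs to $W$, and $J_u\subset K$.
- A sequence in $W$ with $\|v\|_\infty+\|\nabla v\|_\infty+H(J_v)$ bounded has a subsequence converging in $L^1$ to an element of $W$. Along it, $\|\nabla v\|_\infty$ and the length of $J_v$ in any open set are lower semicontinuous.

Thus $G(v)+\alpha H(J_v)+\beta\|\nabla v\|_\infty$ has a minimizer among the $M$-valued elements of $W$. Let $u$ be any such minimizer and put $s=\|\nabla u\|_\infty$. There is $\lambda>0$ such that

$$H(J_u)\le H(J_v)+\lambda\|u-v\|_{L^1}\quad\text{for all real-valued } v\in W \text{ with } |\nabla v|\le s.\tag{1.1}$$

This is clear for $M$-valued $v$. In general, the coarea formula gives, in the middle third of each gap of $M$, a level $t$ with $H(Q\cap\partial^*\{v>t\}\setminus J_v)\le C\|u-v\|_{L^1}$. Send the values of $v$ on either side of $t$ to the corresponding ends of the gap, and truncate at $\min M$ and $\max M$. This changes $v$ by at most $2|u-v|$, and (1.1) follows.

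After an affine change of the values of $u$ we may assume that $s\in\{0,1\}$ and $0\le u\le D$, where $D>0$.

**THEOREM 1.** *Under (A) and (B) an optimal pair exists. In each optimal pair one can delete from $K$ a set of zero length, and extend $u$ by continuity, so that the pair remains admissible, $K$ is rectifiable, and*

$$C^{-1}r\le H(K\cap B_r(x))\le Cr\qquad(x\in K,\ 0<r\le1/2).\tag{1.2}$$

Such a pair will be called *reduced*.

PROOF. Let $u$ be a minimizer in $W$. Replacing it by a constant in a disc gives $H(J_u\cap B_r(x))\le Cr$.

For the lower bound, extend $u$ to the plane by even reflections and let $J$ be the jump set of the extension. Fix $x\in P^2$ and put $m=H(J\cap B_r)$, $\varepsilon=\varepsilon(r)=m/r$, all discs being centred at $x$. Then $m\le4H(J_u\cap B_r)$. We claim that

$$\varepsilon(r/4)\le C\varepsilon(r)^{6/5}\quad\text{if }\varepsilon(r)\text{ is small enough.}\tag{1.3}$$

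Assume $m>0$. Put $U(a)=\int_{J\cap B_r}|y-a|^{-1}dH(y)$ and $F_t=\{U\ge t\}$. From $t|F_t|\le\int_{F_t}U\le2m(\pi|F_t|)^{1/2}$ we get $|F_t|\le4\pi m^2/t^2$.

The directions of the rays from $a$ that meet $J\cap B_r$ have measure at most $U(a)$. Let $t\le1/2$ and $a,b\in B_{r/2}\setminus F_t$. Consider the isosceles triangles with base $[a,b]$ and signed base angle in $(-t,t)$. For a set of angles of positive measure, both legs miss $J$. Slicing [1, Theorem 3.108] and Fubini's theorem give

$$|u(a)-u(b)|\le s|a-b|/\cos t\tag{1.4}$$

for almost all such pairs. Passing to Lebesgue points, we obtain (1.4) for all $a,b$ outside a null set.

Take $\theta=\varepsilon^{3/5}$. Extend $u$ from $B_{r/2}\setminus F_\theta$ to a function $w$ with values in $[0,D]$ and Lipschitz constant $s(1+\theta^2)$. Every point of $B_{r/3}$ is within $3m/\theta$ of the set where $w=u$. By (1.4) with $t=1/2$, we have $|u-w|\le Cm/\theta$ almost everywhere on $B_{r/3}\setminus F_{1/2}$. Hence

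$$\|u-w\|_{L^1(B_{r/3})}\le Cm^2+C(m/\theta)^3\le Cr\varepsilon^{6/5}.$$

By Minkowski's inequality,

$$\|U\|_{L^3(\partial B_\rho)}\le C\int_{J\cap B_r}\big||y-x|-\rho\big|^{-2/3}dH(y).$$

The mean of the right side over $\rho\in(r/4,r/3)$ is at most $Cmr^{-2/3}$. So for a set of such $\rho$ of positive measure, the traces of $u$ and $w$ on $\partial B_\rho$ differ on a set of length at most $Cr(\varepsilon/\theta)^3=Cr\varepsilon^{6/5}$.

Replace $u$ by $w$ in such a disc $B_\rho$. Compose the result, on the whole of $Q$, with a function having slope $(1+\theta^2)^{-1}$ on the interval $w(B_\rho)$, slope 1 elsewhere, and a fixed point. This restores the gradient bound $s$, creates no jumps, and changes the values by at most $C\theta^2r=Cr\varepsilon^{6/5}$. Now (1.1) gives (1.3).

By iteration, if one ratio $\varepsilon(r)$ is below a fixed threshold, then $J_u$ has density zero at $x$. But $J_u$ has density one at almost all its points. Hence $H(J_u\cap B_r(x))\ge r/C$ for every $x$ in the support $K$ of the measure $H|_{J_u}$. The density of $J_u$ vanishes $H$-almost everywhere outside $J_u$, so $H(K\setminus J_u)=0$.

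On $Q\setminus K$ the function $u$ is locally $s$-Lipschitz. Therefore $(u,K)$ is optimal, and the two minimum values agree. Conversely, the control of any optimal pair is then a minimizer in $W$. Its switching set contains the support of $H|_{J_u}$ and has the same length. ∎

From now on $(u,K)$ is a reduced optimal pair. Two constructions will be used repeatedly.

*Flat replacement.* Let $R=[0,l]\times[-h,h]\subset Q$ in some orthogonal coordinates, and suppose that the horizontal sides of $R$ miss $K$. Replace $u$ in the upper and lower halves of $R$ by $u(x,h)$ and $u(x,-h)$. Within $R$, jumps remain only on the midline and on the vertical sides. By (1.1),

$$H(K\cap R)\le l+Ch.\tag{1.5}$$

If instead one horizontal side lies on $\partial Q$ and the other misses $K$, no midline is needed, and $H(K\cap R)\le Ch$.

*Lipschitz correction.* Let $d$ be the inner distance in a region. Suppose that $|w(a)-w(b)|\le s\,d(a,b)+e(a)+e(b)$, with $e\ge0$, whenever $a,b$ lie in one component. Then McShane's formula

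$$v(b)=\inf_a\{w(a)+e(a)+s\,d(a,b)\},\tag{1.6}$$

applied in each component, defines a locally $s$-Lipschitz function with $|v-w|\le e$.

## 2. Approximation by controls with polygonal switching sets

Fix a point of $K$ and take it as the origin. Let $V$ be the intersection of $P^2$ with a small closed square centred at $0$, with sides parallel to the axes. Choose this square so that

- its boundary meets $K$ in a finite set,
- it meets only those sides of $P^2$ which contain $0$,
- $2\lambda|V|\le1/20$.

Put $K^*=(K\cup\partial Q)\cap V$, and let $K_0$ be the component of $K^*$ containing $0$. The set $\partial V\setminus K^*$ is a union of $N<\infty$ segments. Put $\Lambda=\lambda N$ and $A(\delta,\rho)=\{x:\delta\le|x|\le\rho\}$.

A *graph* will mean a finite plane graph with straight edges. Isolated vertices are allowed. Let $\mathcal A_n$ be the set of triples $(Z,Z^0,v)$ in which

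- $Z\subset V$ is a graph with at most $n$ vertices, containing $K^*\cap\partial V$,
- $Z^0$ is a component of $Z$,
- $v:V\setminus Z\to[0,D]$ is locally $s$-Lipschitz.

On $\mathcal A_n$ we minimize

$$\mathcal F=H(Z)+\Lambda\sup_{\partial V\setminus Z}|v-u|+2\lambda\|v-u\|_{L^1(V)}+\max_{x\in K_0}\operatorname{dist}(x,Z^0).\tag{2.1}$$

The supremum over the empty set is zero.

**LEMMA 1.** *For large $n$ there is a minimizer $(Z_n,Z_n^0,v_n)$, and the following hold.*

*(i) The measures $H|_{Z_n}$ converge weakly to $H|_{K^*}$.*

*(ii) For every $\varepsilon>0$ there is $\rho>0$ with this property. For each $\delta>0$ there is $\delta'>0$ such that, for large $n$, every component of $Z_n$ other than $Z_n^0$ which meets $A(\delta,\rho)$ has length less than $\varepsilon$ and lies in $A(\delta',2\varepsilon)$.*

PROOF. Along a minimizing sequence we may fix the combinatorial type and assume that the vertices converge. Two limit edges cannot cross transversally at inner points of both. So the limit, subdivided at the limit vertices, is again a graph with at most $n$ vertices. A subsequence of the functions converges locally uniformly off this graph, and every term of (2.1) is lower semicontinuous. Thus the minimum is attained.

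Next we show that

$$H(K^*)\le H(Z)+\Lambda\eta+\lambda\|v-u\|_{L^1(V)},\qquad\eta=\sup_{\partial V\setminus Z}|v-u|.\tag{2.2}$$

Let $w=v$ in the interior of $V$ and $w=u$ elsewhere. Take a polygonal path in $Q$ avoiding the closed set $(K\setminus V)\cup Z$. When it first meets one of the $N$ segments of $\partial V\setminus K^*$, go directly to its last point on that segment, and continue in the same way. The length does not increase, and $u$ is $s$-Lipschitz on each of these segments. We pass between $u$ and $v$ at most $2N$ times. Hence (1.6) applies with $e=N\eta$, and (1.1) gives (2.2).

We now prove that $\min_{\mathcal A_n}\mathcal F\to H(K^*)$. Let $\eta>0$. By (1.2), almost every approximate tangent of $K$ is a true tangent. Vitali's theorem gives finitely many disjoint closed squares in the interior of $V$, with sides $l_i<\eta$, such that

- they cover all but $\eta$ of the length of $K\cap V$,
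- the $i$-th contains at least $l_i/(1+\eta)$ of this length,
- in the $i$-th, $K$ is at distance less than $\eta l_i$ from a midline.

Perform the flat replacement in the corresponding rectangles $R_i$ of half-height $\eta l_i$.

The short sides of the $R_i$ and the part of $K\cap V$ outside their interiors form a compact set of length at most $C\eta$. Cover it by finitely many non-overlapping closed dyadic subrectangles of $V$, with total perimeter at most $C\eta$ and diameters less than every $l_i$. Put $v=0$ inside them. Let $Z$ consist of their boundaries, the midlines, and $V\cap\partial Q$.

Touching dyadic rectangles have touching boundaries, and each midline is connected in $Z$ to the rectangles covering the short sides of its $R_i$. Since $K_0$ is connected, one component of $Z$ therefore passes within $C\eta$ of every point of $K_0$. Also $v=u$ on $\partial V\setminus Z$. Thus $\mathcal F\le H(K^*)+C\eta$, as required.

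In view of (2.2), it follows that $v_n\to u$ in $L^1(V)$, that the last term of (2.1) tends to zero, and that $\limsup H(Z_n)\le H(K^*)$. Lower semicontinuity of the jump length in open sets now gives (i).

By (i), a Hausdorff limit of connected subsets of $Z_n$ is a point or lies in $K^*$. Hence $Z_n^0\to K_0$. Gołąb's theorem [8, Theorem 3.18] says that length is lower semicontinuous on continua. Together with (i), it gives

$$H|_{Z_n^0}\rightharpoonup H|_{K_0},\qquad H|_{Z_n\setminus Z_n^0}\rightharpoonup H|_{K^*\setminus K_0}.$$

Only finitely many components of $K^*$ have length at least $\varepsilon$. Choose $\rho<\varepsilon$ so that $\overline B_\rho(0)$ meets none of them except possibly $K_0$. Let $Y_n\ne Z_n^0$ be components meeting $A(\delta,\rho)$, and let $Y$ be a Hausdorff limit of a subsequence. Any weak limit of $H|_{Y_n}$ along it is carried by $Y$, is dominated by $H|_{K^*\setminus K_0}$, and has mass at least $\operatorname{diam}Y$. So $Y$ is a point of $A(\delta,\rho)$, or it lies in a component of $K^*$ other than $K_0$ of length less than $\varepsilon$. In both cases $0\notin Y$ and $\limsup H(Y_n)<\varepsilon$. This proves (ii). ∎

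## 3. Necessary optimality conditions for the polygonal problems

In this section $(Z,Z^0,v)$ is one of the minimizers of Lemma 1. Constants do not depend on $n$.

Let $\hat V$ be the completion of $V\setminus Z$ in its inner distance, that is, $V$ cut along the edges of $Z$. The function $v$ extends continuously to $\hat V$. Let $\Gamma$ be the closure of $\partial V\setminus Z$ in $\hat V$.

A non-isolated vertex $p$ is a *corner* if one of the sectors of $\hat V$ at $p$ has angle $\pi+\phi_p$ with $\phi_p>0$. There is at most one such sector, $\phi_p\le\pi$, and $p\notin\partial V$. We identify the corner with the apex of this sector in $\hat V$. For the other vertices put $\phi_p=0$.

A path in $\hat V$ is *taut* if $v$ increases along it with unit speed. A taut path $\gamma$ is a shortest path. Hence it is polygonal, visits no point of $\hat V$ twice, and bends only at corners. At a corner $p$ it turns towards the edges issuing from $p$, by an angle

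$$0\le\theta_p(\gamma)\le\phi_p .$$

We put $\theta_p(\gamma)=0$ if $\gamma$ does not bend at $p$. Let $\mathcal T$ be the set of taut paths with both ends in $\Gamma$. For $s=0$ it is empty.

Call a vertex *movable* if it lies in the interior of $V$, or in the relative interior of a side of $V$ contained in $\partial Q$. Let $\ell_p$ be the total length of the edges at $p$. Let $T_p$ be the sum of the unit vectors pointing from $p$ along these edges. For movable $p\in\partial Q$, $T_p$ will mean the tangential component of this sum. Sums over $p$ run over movable vertices.

**LEMMA 2.** *For any vectors $\xi_p$, tangent to $\partial Q$ when $p\in\partial Q$,*

$$\sum_pT_p\cdot\xi_p\le\Lambda\sup_{\gamma\in\mathcal T}\sum_p\theta_p(\gamma)|\xi_p|+\sum_p\Big(\frac{\phi_p}{20}+2\lambda D\ell_p\Big)|\xi_p|+\sup_{p\in Z^0}|\xi_p|.\tag{3.1}$$

PROOF. Extend the $\xi_p$ to a Lipschitz field $\xi$ which is affine on the edges and vanishes at the other vertices and on $\partial V\setminus\partial Q$. We can make $\int_V|\xi|$ as small as we please. For small $t>0$ the map $h_t=\mathrm{id}+t\xi$ is a homeomorphism of $V$, and $h_t(Z)$ is an admissible graph of length

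$$H(Z)-t\sum_p T_p\cdot\xi_p+o(t).$$

The last term of (2.1) grows by at most $t\sup_{p\in Z^0}|\xi_p|$. For $w=v\circ h_t^{-1}$ we have

$$\|w-v\|_{L^1}\le t\Big(\int_V|\xi|+D\sum_p\ell_p|\xi_p|\Big)+o(t).$$

If $s=0$, then $w$ is admissible and (3.1) follows.

Let $s=1$. For $a,b$ in one component of $\hat V$, let $c$ be a path from $a$ to $b$, parametrized by length, which minimizes the length of $h_t\circ c$. Convexity of the norm gives

$$v(b)-v(a)-\operatorname{length}(h_t\circ c)\le\big[v(b)-v(a)-\operatorname{length}c\big]-t\int c'\cdot(\xi\circ c)'.\tag{3.2}$$

The bracket is nonpositive. Suppose that the left side is positive along a sequence $t\to0$, with $a,b$ allowed to vary. Then the bracket is $O(t)$. A subsequence of the paths converges uniformly, together with their lengths, to a taut path $\gamma$ or to a point. In the first case the derivatives, in constant speed parametrization, converge in $L^2$, so the integrals in (3.2) converge. In the second case the integrals tend to zero.

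Integration by parts along $\gamma$ shows that, along the subsequence, the left side of (3.2) is at most

$$t\Big(\sum_p\theta_p(\gamma)|\xi_p|+|\xi(a)|+|\xi(b)|+o(1)\Big).$$

If $a,b\in\Gamma$, then $\gamma\in\mathcal T$ and $\xi(a)=\xi(b)=0$. Consequently (1.6) can be applied to $w$ with

$$e=t\Big(\sup_{\gamma\in\mathcal T}\sum_p\theta_p(\gamma)|\xi_p|+o(1)\Big)\ \text{ on }\partial V\setminus Z,\qquad e=t\Big(\sum_p\phi_p|\xi_p|+|\xi|+o(1)\Big)\ \text{ elsewhere.}$$

Truncate the resulting function to $[0,D]$ and compare the values of $\mathcal F$. Divide by $t$, let $t\to0$, and then let $\int_V|\xi|\to0$. Since $2\lambda|V|\le1/20$, we obtain (3.1). ∎

Taking unit vectors $\xi_p$ in the direction of $T_p$, we get for any set $E$

$$\sum_{p\in E}|T_p|\le(\Lambda+1)\sum_{p\in E}\phi_p+C.\tag{3.3}$$

**LEMMA 3.** *There are a finite family $\mathcal G$ of paths from $\mathcal T$, with repetitions allowed, and a weight $\mu>0$ with $\mu\,\#\mathcal G\le4\Lambda$, such that*

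$$\phi_p\le\mu\sum_{\gamma\in\mathcal G}\theta_p(\gamma)+9\lambda D\ell_p+a_p\tag{3.4}$$

*for every corner. Here $a_p\ge0$, $\sum a_p\le4$, and $a_p=0$ for $p\notin Z^0$. Moreover, arbitrarily small displacements turn the paths of $\mathcal G$ into pairwise disjoint simple arcs in $V\setminus Z$ which meet $\partial V$ exactly at their ends.*

PROOF. The edges at a corner lie in a wedge of opening $\pi-\phi_p$. Let $\xi_p$ point along its bisector and have length $x_p\ge0$. Then $T_p\cdot\xi_p\ge x_p\sin(\phi_p/2)\ge x_p\phi_p/\pi$. Since $1/\pi-1/20>1/4$, (3.1) gives

$$\sum_p x_p(\phi_p-8\lambda D\ell_p)\le4\Lambda\sup_{\gamma\in\mathcal T}\sum_p x_p\theta_p(\gamma)+4\sup_{p\in Z^0}x_p$$

for all $x_p\ge0$. By the separation theorem, the vector $(\phi_p-8\lambda D\ell_p)$ is dominated by the sum of a vector $(a_p)$ as above and a point of $4\Lambda$ times the closed convex hull of $0$ and the vectors $(\theta_p(\gamma))$. As $\ell_p>0$, approximation by a rational convex combination gives (3.4).

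Discard the paths that have no bend. By convexity of $V$, the others meet $\partial V$ only at their ends. Their union is a finite oriented graph in $\hat V$. Draw each of its edges as many times as it is used, as close parallel strands lying off $Z$. Near each inner node, join the arriving strands to the leaving ones by disjoint arcs. This is possible because their numbers are equal: join a neighbouring pair and repeat. Concatenations of taut paths are taut, so no closed path arises. We obtain the same number of paths from $\mathcal T$, with the required displacements.

It remains to check that (3.4) is preserved. Suppose that one of the original paths bends at $p$. Let $\vartheta\in[0,\pi+\phi_p]$ be the angular coordinate in the sector, oriented so that this path arrives along $\vartheta_1$ and leaves along $\vartheta_2>\vartheta_1+\pi$. Any arriving ray and any leaving ray together form a taut path, so their coordinates differ by at least $\pi$. Since $\vartheta_1<\pi<\vartheta_2$, all arriving rays precede all leaving rays. If $k$ paths pass through $p$, then

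$$\sum_\gamma\theta_p(\gamma)=\sum\vartheta_{\rm leaving}-\sum\vartheta_{\rm arriving}-k\pi ,$$

whatever the pairing. ∎

The last paragraph also shows that, at a corner where some path bends, the displaced paths are nested around that corner.

Statements about sides and separation will refer to the displaced paths. Each $\gamma\in\mathcal G$ divides $V$ into a *near side*, containing $Z^0$, and a *far side*. The *depth* $\psi(Y)$ of a component $Y$ of $Z$ is $\mu$ times the number of paths separating $Y$ from $Z^0$. The depth $\psi(\gamma)$ of a path is defined in the same way, with $\gamma$ itself counted. All depths lie in $[0,4\Lambda]$, and

$$\psi(Y)\ge\psi(\gamma)\quad\text{if }Y\text{ lies on the far side of }\gamma.\tag{3.5}$$

The bending of the paths of depth at least $c$ is recorded by the measure

$$\nu^c(E)=\mu\sum_{\psi(\gamma)\ge c}\ \sum_{p\in E}\theta_p(\gamma).$$

The next lemma is the main step.

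**LEMMA 4.** *There is $\varepsilon_1>0$, independent of $n$, with the following property. If a component $Y\ne Z^0$ misses $\partial V$ and $0<H(Y)<\varepsilon_1$, then*

$$\nu^{\psi(Y)+1/2}(Y)\ge\varepsilon_1 .$$

PROOF. The paths separating $Y$ from $Z^0$ are linearly ordered. Let $\gamma$ be the one closest to $Y$, if there is any. Call a corner of $Y$ *free* if $\gamma$ does not pass through it. If there is no $\gamma$, all corners are free. Let $\Phi$ be the sum of $\phi_p$ over the free corners. We first show that

$$\Phi\ge\Phi_0>0\tag{3.6}$$

for small $H(Y)$, with $\Phi_0$ independent of $n$.

Each vertex of the convex hull of $Y$ is a corner, with $\phi_p$ at least the exterior angle of the hull. These angles add up to $2\pi$, and none exceeds $\pi$. So $\Phi\ge\pi$ unless $\gamma$ passes through at least two corners of $Y$. Assume that it does, and that $\Phi<1$. Let $p$ and $q$ be the first and the last of these corners. We shall construct a competitor in which $Y$ is deleted. We work with the displaced $\gamma$, and $o(1)$ refers to the displacement tending to zero.

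*The polygon around $Y$.* The far side $L$ of $\gamma$ is a Jordan domain. Let $Y^+\subset L$ be a polygonal neighbourhood of $Y$ of thickness $o(1)$, with its holes filled. Take its boundary parallel to the edges of $Y$ and turning monotonically round each corner. Join $\gamma$ to $\partial Y^+$ at $p$ and at $q$ by two links of length $o(1)$. They cut the annulus $L\setminus Y^+$ into two parts.

Let $R$ be the closed union of $Y^+$ and the part adjacent to the arc $\gamma[p,q]$. It is a simple polygon, bounded by $\gamma[p,q]$, the links, and an arc $\sigma$ of $\partial Y^+$. The short pieces of $\partial Y^+$ going round $p$ and $q$ are counted with the links.

A corner of $Y$ visited by $\gamma$ between $p$ and $q$ is linked to $\gamma[p,q]$ within $L\setminus Y^+$, so $\sigma$ does not go round it. Hence the positive exterior angles of $R$ along $\sigma$ add up to at most $\Phi$. Since $\gamma$ is taut,

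$$\operatorname{length}\gamma[p,q]\le H(\sigma)+o(1)\le2H(Y)+o(1).$$

The isoperimetric inequality gives $|R|\le2H(Y)^2+o(1)$.

*The arc $\sigma$ is nearly shortest in $R$.* If $d_R$ is the inner distance of $R$, then

$$d_R(a,b)\ge H(\sigma[a,b])\cos\Phi\qquad(a,b\in\sigma).\tag{3.7}$$

It suffices to consider a shortest path $\zeta$ in $R$ that meets $\sigma$ only at its ends $a,b$. Then $\zeta$ and $\sigma[a,b]$ bound a simple polygon contained in $R$, whose exterior angles add up to $2\pi$. Those at $a$ and $b$ are at most $\pi$ each. Those at inner vertices of $\zeta$ are nonpositive, since otherwise $\zeta$ could be shortened. So the negative exterior angles along $\sigma[a,b]$ also have total size at most $\Phi$. All directions of $\sigma[a,b]$ are therefore within $\Phi$ of one direction, and (3.7) follows.

*Deletion of $Y$.* Let $Z'$ be obtained from $Z$ by deleting all components inside $R$. These include $Y$, but neither $Z^0$ nor any component meeting $\partial V$.

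By (3.7), $v|_\sigma$ extends to a function $w$ on $R$ with values in the interval $v(\sigma)$ and with $|\nabla w|\le1/\cos\Phi$. Put $w=v$ on $L\setminus R$. Let $\Theta$ have slope $\cos\Phi$ on $v(\sigma)$, slope 1 elsewhere, and a fixed point. Then $w_1=\Theta\circ w$ has gradient at most 1 in $L$, and

$$|\Theta(t)-t|\le\eta+o(1),\qquad\eta=\Phi^2H(Y).$$

Parametrize $\gamma$ by the value $t$ of $v$ on the undisplaced path. Along $\gamma$, the function $w_1$ has jumps only at the two links, and these are $o(1)$. So, along a sequence of displacements, its values on $\gamma$ converge uniformly to a 1-Lipschitz function $g(t)$. We have $|g(t)-t|\le\eta$ before $p$ and after $q$. The same holds in between, because $g(t)-t$ is nonincreasing. Extend $g$ to the line with slope 1, and put $w_1=g\circ v$ on the near side of $\gamma$.

Outside $Z'$, the function $w_1$ now has gradient at most 1, and its jumps on $\gamma$ and on the links have total variation $o(1)$. An $L^1$ limit $v'$ of these functions is thus locally 1-Lipschitz in $V\setminus Z'$. Truncate it to $[0,D]$. Outside the limit position of $R$, and in particular on $\partial V\setminus Z$, we have $|v'-v|\le\eta$. Minimality gives

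$$H(Y)\le(\Lambda+1)\Phi^2H(Y)+4\lambda D\,H(Y)^2.$$

This proves (3.6).

*The paths through free corners.* Let $p$ now be a free corner at which some path bends. No path separating $Y$ from $Z^0$ passes through $p$, because $\gamma$ lies between such a path and $Y$ and would pass through $p$ as well.

The paths through $p$ are nested around it. The $j$-th of them, counted from $Y$, is separated from $Z^0$ by the preceding ones and by all paths that separate $Y$ from $Z^0$. Its depth is therefore at least $\psi(Y)+j\mu$. Thus the paths through $p$ of depth less than $\psi(Y)+1/2$ have total weight at most $1/2$. Each of them turns by at most $\phi_p$. By (3.4), every free corner satisfies

$$\phi_p\le\tfrac12\phi_p+\nu^{\psi(Y)+1/2}(\{p\})+9\lambda D\ell_p .$$

Summation gives $\nu^{\psi(Y)+1/2}(Y)\ge\Phi_0/2-18\lambda D\,H(Y)$, and the lemma follows. ∎

## 4. On the finiteness of the number of switching curves

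We restore the index $n$. Call a sequence of positive measures $\nu_n$ *tame* if there are $\rho>0$ and $C$ such that

$$\limsup_{n\to\infty}\nu_n(A(\delta,\rho))\le C\qquad\text{for every }\delta>0.$$

A subsequence then converges vaguely in $B_\rho(0)\setminus\{0\}$ to a finite measure. Along this subsequence, $C$ can be made arbitrarily small by decreasing $\rho$.

**LEMMA 5.** *Along a subsequence, the measures $E\mapsto\sum_{p\in E}|T_p|$ associated with $Z_n$ are tame.*

PROOF. We have $\nu_n^c=0$ for $c>4\Lambda$. We show that if $\nu_n^{c+1/2}$ is tame, then so is a subsequence of $\nu_n^c$. After finitely many steps $\nu_n^0$ is tame, and (3.3) and (3.4) give the lemma.

Pass to a subsequence, and choose a small $\varepsilon<\varepsilon_1$, so that

$$\limsup_n\nu_n^{c+1/2}(A(\delta',2\varepsilon))<\varepsilon_1\qquad\text{for all }\delta'>0.$$

Take $\rho<\varepsilon$ from Lemma 1(ii), and fix a small $\delta>0$. For large $n$, a component other than $Z_n^0$ which meets $A(\delta/20,\rho)$ is short and lies in a fixed annulus $A(\delta',2\varepsilon)$. It misses $\partial V$: it is close to $0$, and it is too short to contain the connected set $V\cap\partial Q$ when that set is nonempty. By Lemma 4, if it has an edge, its depth is less than $c$.

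By (3.5), a path $\gamma\in\mathcal G_n$ of depth at least $c$ therefore turns only towards its near side within $A(\delta/20,\rho)$. We now bound its total turning in $A(\delta,\rho/2)$ independently of $\delta$.

By (1.2) and Lemma 1(i), for large $n$ there is $r\in(\delta/20,\delta/10)$ such that $\partial B_r(0)$ meets $Z_n$ in at most $C$ points. These points cut its part in $V$ into at most $C$ arcs, each shorter than $\delta$. An excursion of $\gamma$ which leaves this circle, reaches $\partial B_\delta(0)$ and returns is longer than $\delta$. Since $\gamma$ is a shortest path, two such excursions cannot start from the closure in $\hat V$ of the same arc. So there are at most $C$ of them.

The length of $\gamma$ is at most $D$, and its ends lie outside $B_\rho(0)$. Hence at most $D/\rho$ components of $\gamma\cap B_\rho(0)$ reach $\overline B_{\rho/2}(0)$. If such a component meets $\partial B_r(0)$, replace the part between its first and last points on that circle by a chord. Also close by a chord each of the above excursions that lies in $B_\rho(0)$.

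For the displaced path, this produces at most $C+D/\rho$ simple closed polygons and simple polygonal crosscuts of $B_\rho(0)$. By the theorem of turning tangents, the signed turning of each is bounded by an absolute constant. Apart from at most two angles at a chord, all their bends have one sign. So $\gamma$ turns by at most $C(1+D/\rho)$ in $A(\delta,\rho/2)$.

The total weight of the paths is at most $4\Lambda$. Hence $\nu_n^c$ is tame. ∎

We can now prove the main result.

**THEOREM 2.** *Under (A) and (B), the switching set of every reduced optimal pair for (0.1)–(0.2) is a union of finitely many simple arcs of finite total curvature. These arcs meet one another and $\partial Q$ only at their ends. In particular, the optimal control has finitely many domains of continuity.*

PROOF. We describe $K$ near the point $0\in K$ fixed in Section 2.

*Tangent cones.* On an edge of $Z_n$, let $\tau$ be a unit tangent and $\vartheta$ its angle with the radius. Let $\chi$ be smooth and compactly supported in a small punctured disc about $0$. The field $\chi(x)x/|x|$ is tangent to $\partial Q$. Integration of its tangential divergence along the edges gives

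$$\int_{Z_n}\Big(\chi\frac{\sin^2\vartheta}{|x|}+\cos\vartheta\,\partial_\tau\chi\Big)dH=-\sum_p\chi(p)\,T_p\cdot\frac p{|p|}.\tag{4.1}$$

Take $\chi$ radial, equal to 1 on $A(2\delta,\rho/2)$ and to 0 outside $A(\delta,\rho)$, with $0\le\chi\le1$ and $|\nabla\chi|\le C/|x|$. Then (1.2), Lemma 1(i) and Lemma 5 show that the measures

$$\omega_n(E)=\sum_{p\in E}|T_p|+\int_{Z_n\cap E}\frac{\sin^2\vartheta}{|x|}\,dH$$

are tame. Pass to a subsequence with a finite vague limit $\omega$ in a punctured disc.

Now fix any $\chi\in C_c^\infty(R^2\setminus\{0\})$ and apply (4.1) to $\chi(x/t)$. We have $\cos\vartheta\,\partial_\tau\chi=\partial_r\chi+O(|\sin\vartheta||\nabla\chi|)$. Use the Cauchy–Schwarz inequality and let $n\to\infty$. Since $\omega(A(t/k,kt))\to0$ as $t\to0$ for each fixed $k$, we obtain

$$\int_{K^*/t}\partial_r\chi\,dH\to0\qquad(t\to0).$$

So every weak limit of $H|_{K^*/t}$ is, in polar coordinates, the product of $dr$ and a measure on the circle. By (1.2), its support has locally finite length and is the local Hausdorff limit of the corresponding sets. It is therefore a finite union of rays.

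*Local structure.* We claim that every $y\in K\setminus\{0\}$ sufficiently close to $0$ lies in $Q$ and has a neighbourhood in which $K$ is a single arc, with $y$ as an inner point. Moreover, $|x|$ is strictly monotone along this arc, and its curvature measure is at most $2\omega$.

Suppose that $y_j\to0$ are exceptions, and put $t_j=|y_j|$. We may assume that $K^*/t_j$ tends to a finite union of rays, and that $y_j/t_j$ tends to a point $y$ of one of them. Choose $c<1/100$ so that $B_{10c}(y)$ meets no other ray, and put $b=ct_j$. Below, $o(1)$ refers to $j\to\infty$.

If the ray of $y$ runs along $\partial Q$, the boundary version of (1.5) gives $H(K\cap B_b(y_j))=o(b)$. This contradicts (1.2).

Otherwise $B_{4b}(y_j)\subset Q$. By (1.5), every disc of radius $b$ centred in $B_{2b}(y_j)$ contains at most $(2+o(1))b$ of the length of $K$. For $n$ large, depending on $j$, the same holds for $Z_n$, and also $\omega_n(B_{4b}(y_j))=o(1)$.

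Let $p\in B_{2b}(y_j)$ be a vertex of $Z_n$. The field

$$\Big(1-\frac{|x-p|}{b}\Big)_+\frac{x-p}{|x-p|}$$

has tangential divergence at least $-1/b$ on each edge. Integration along the edges gives

$$\deg p\le\frac{H(Z_n\cap B_b(p))}{b}+\sum_{q\in B_b(p)}|T_q|<3 .$$

Degree 1 is impossible, as it gives $|T_p|=1$. At a vertex of degree 2 the turning angle is at most $2|T_p|$. So the edges of $Z_n$ in $B_{2b}(y_j)$ form disjoint polygonal lines without ends, of total curvature $o(1)$.

Each of these lines that meets $B_{b/2}(y_j)$ has length at least $(\sqrt3-o(1))b$ in $B_b(y_j)$. Hence there is at most one such line, and by Lemma 1(i) there is exactly one. It is nearly radial, because $\int\sin^2\vartheta/|x|\,dH=o(1)$. Let $n\to\infty$. By Lemma 1(i) and lower semicontinuity of total curvature, $y_j$ is not an exception. The claim is proved.

*Conclusion.* In a small punctured disc, $K$ is thus a relatively closed one-dimensional manifold on which $|x|$ is locally strictly monotone. Each of its components joins $0$ to the boundary circle. There are finitely many components because $H(K)<\infty$. Each has finite total curvature because $\omega$ is finite. Covering the compact set $K$ by finitely many such discs completes the proof. ∎

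**REMARK 1.** The proof applies to any functional $G$ that is Lipschitz in $L^1$. In particular, it covers

$$\int_Q|u-g|^2+\alpha H(K)+\beta\|\nabla u\|_{L^\infty(Q\setminus K)}$$

for bounded measurable $g$. The control has to be scalar both in (1.6) and in the concatenation of taut paths. We make no claim about vector controls.

## 5. An optimal switching curve with dense corners

Place the origin at the centre of $P^2$. Put $\varrho=1/10$, $\kappa=1/30$, $n_\theta=(\cos\theta,\sin\theta)$ and $t_\theta=(-\sin\theta,\cos\theta)$. Let $\Omega$ be any compact convex set whose support function $h$ equals $\varrho$ for $\kappa\le|\theta|\le\pi$. Thus $\partial\Omega$ is a circle in which a short arc has been replaced by an arbitrary arc preserving convexity. The corners of the new arc may be dense in it.

**THEOREM 3.** *Let $M=[-1,1]\cup\{2\}$ and $\alpha=\beta=1$. For each such $\Omega$ there are an admissible pair $(g,\partial\Omega)$ and a number $k$ such that, for $f^0=k|u-g(x,y)|$, this is the only reduced optimal pair.*

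PROOF. Put $\Psi_\theta(x)=\int_0^\theta h+x\cdot t_\theta$. Let $E^\pm$ be small neighbourhoods of

$$\{\varrho n_{\pm\theta}\pm\tau t_{\pm\theta}:\ 2\kappa\le\theta\le3\kappa,\ \varrho/2\le\tau\le\varrho\}.$$

Define

$$g=\max_{\kappa\le\theta\le4\kappa}\Psi_\theta\ \text{ on }E^+,\qquad g=\min_{\kappa\le\theta\le4\kappa}\Psi_{-\theta}\ \text{ on }E^-.$$

Since $\partial_\theta\Psi_\theta(x)=h(\theta)-x\cdot n_\theta$, the extremum is attained when the corresponding support line passes through $x$. So for $a\in E^-$ and $b\in E^+$, the difference $g(b)-g(a)$ is the length of the shortest path from $a$ to $b$ around $\Omega$.

On a small square $E^0$ near a corner of $Q$, let $g$ be affine with gradient $(1,0)$ and mean zero. These data are 1-Lipschitz in the inner distance of $Q\setminus\Omega$. Extend them with this property and with values in $[-1,1]$. Put $g=2$ in $\Omega$.

Let $(v,K)$ be a reduced optimal pair. Write $S=S(v)$, $\Delta=\|v-g\|_{L^1}$ and $L=H(\partial\Omega)=\int_{-\pi}^\pi h$. Then

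$$H(K)+S+k\Delta\le L+1.\tag{5.1}$$

Suppose that $\Delta>0$ along a sequence $k\to\infty$. Constants below do not depend on $k$. Lower semicontinuity and (5.1) give $\Delta\to0$, $S\to1$ and $H|_K\rightharpoonup H|_{\partial\Omega}$. At least half of the horizontal segments of $E^0$ miss $K$, so

$$(1-S)_+\le C\Delta.\tag{5.2}$$

There are homothetic copies of $\partial\Omega$, one inside and one outside and both tending to $\partial\Omega$, which miss $K$ and on which $v=2$ and $v\le1$ respectively. The finite graph $K$ separates them, so it contains a Jordan curve $\Sigma$ separating them. The support function $\tilde h$ of $\Sigma$ tends uniformly to $h$, and

$$H(K)\ge\int_{-\pi}^\pi\tilde h+e,\qquad e=H(K\setminus\Sigma)\to0.\tag{5.3}$$

Suppose that $|\theta|\ge\kappa$ and $\tilde h(\theta)<\varrho$. The segment $\{rn_\theta:\tilde h(\theta)<r<2\varrho\}$ misses $\Sigma$. Except for a set of angles of measure at most $Ce$, it misses $K$. Then $v$ stays in one component of $M$ along it, and the integral of $|v-g|$ over it is at least $\varrho-\tilde h(\theta)$. Hence

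$$\int_{\kappa\le|\theta|\le\pi}(h-\tilde h)_+\le C\Delta+o(1)e.\tag{5.4}$$

For $\theta\in[2\kappa,3\kappa]$, $\tau\in[\varrho/2,\varrho]$ and $0<\eta<2(e+\Delta)$, put

$$a=(\tilde h(-\theta)+\eta)n_{-\theta}-\tau t_{-\theta}\in E^-,\qquad b=(\tilde h(\theta)+\eta)n_\theta+\tau t_\theta\in E^+.$$

These points lie on the curve at distance $\eta$ from the convex set $\bigcap_{|\vartheta|\le\theta}\{x\cdot n_\vartheta\le\tilde h(\vartheta)\}$, which contains $\Sigma$. The arc between them has length $\int_{-\theta}^\theta(\tilde h+\eta)+2\tau\le1$. For each $\theta$, the curve misses $K$ for at least half of the values of $\eta$. Also $g(b)-g(a)\ge\int_{-\theta}^\theta h+2\tau$. For those $\eta$ we therefore have

$$\int_{-\theta}^\theta(h-\tilde h)\le12\kappa(e+\Delta)+(S-1)_++|v-g|(a)+|v-g|(b).\tag{5.5}$$

By convexity, $\tilde h'\to0$ uniformly for $2\kappa\le|\theta|\le3\kappa$. For fixed $\eta$, the map $(\theta,\tau)\mapsto b$ is injective, with Jacobian of size $\tau-\tilde h'(\theta)\ge\varrho/4$. The same holds for $a$. So the mean of the last two terms of (5.5), over the triples $(\theta,\tau,\eta)$ for which the curve misses $K$, is at most $C\Delta$.

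Add (5.4), and use (5.2) and $12\kappa<1$. For large $k$ this gives

$$L-\int_{-\pi}^\pi\tilde h\le e+S-1+C\Delta .$$

With (5.1) and (5.3) it follows that $k\Delta\le C\Delta$, a contradiction. Thus $v=g$ for large $k$. ∎

## 6. Application to gas absorption

Consider the filter of [9, Section 4] and [13, Chapter II], with constant flow speed $v_0>0$ and inlet concentration $c_0>0$. Let the kinetic coefficient $u(x,t)\in M\subset(0,\infty)$ be adjustable along the filter and in time. The concentration $c$ of the gas and the absorbed amount $a$ satisfy

$$-v_0c_x=a_t=u\,(c-\gamma a),\qquad a(x,0)=0,\quad c(0,t)=c_0,$$

where $\gamma>0$ is a constant. For $z(x,t)=\int_0^xa(\xi,t)\,d\xi$ this becomes

$$z_{xt}=u\,(c_0-z_t/v_0-\gamma z_x),\qquad z(x,0)=z(0,t)=0 .$$

For every control we have $0\le c\le c_0$ and $0\le\gamma a\le c_0$. So the right side can be truncated, without changing any trajectory, to satisfy (B). If $M$ satisfies (A) and $f^0$ satisfies (B), Theorems 1 and 2 apply. An optimal regime exists, and every optimal regime switches along finitely many curves of finite total curvature in the $(x,t)$-plane.
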